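# A MAXIMUM PRINCIPLE AND HÖLDER CONTINUITY OF OPTIMAL DIRICHLET BOUNDARY CONTROLS FOR THE PARABOLIC OBSTACLE PROBLEM

Claude

*Autonomous unpublished manuscript*

**0. Introduction.** This paper is concerned with the minimization of

$$J(u)=\frac12\int_Q|y-y_d|^2\,dx\,dt+\int_\Sigma g(\sigma,t,u)\,d\sigma\,dt, \tag{0.1}$$

where the control $u\ge\psi$ and the state $y$ are related by the obstacle problem

$$\begin{aligned}&\min\{y_t+A_0y-f,\ y-\psi\}=0&&\text{on }Q=\Omega\times]0,T[,\\&y=u&&\text{on }\Sigma=\Gamma\times]0,T[,\\&y(\cdot,0)=y_0&&\text{on }\Omega.\end{aligned}\tag{0.2}$$

Here $\Omega\subset R^N$ is a bounded domain with $C^2$ boundary $\Gamma$, and $A_0$ is a symmetric elliptic operator. Barbu [2, Theorem 1] found necessary conditions when $g$ is convex in $u$ and the controls lie in $X_q=W_q^{2-1/q,\,1-1/2q}(\Sigma)$, $q>(N+2)/2$. The normal derivative of his adjoint state is an element of $X_q^*$.

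The theory was developed further in [3]. Principles of Pontryagin type were obtained for variational inequalities by Bonnans and Tiba [6] and by Bergounioux and Zidani [4], and for Dirichlet control of semilinear equations by Arada and Raymond [1]. Christof [8] proved directional differentiability of the parabolic obstacle problem and derived strong stationarity systems for distributed controls, in analogy with the elliptic theory of Mignot [12]. Further differentiability results are in [5], [9]. Stationarity systems of this kind express the fact that the directional derivatives of the cost are nonnegative.

We prove three results on local minimizers in $L^2(\Sigma)$.

Theorem 1 removes the regularity of the control and the convexity of $g$ from Barbu's theorem. The normal derivative of the adjoint state belongs to $L^2(\Sigma)$, and under pointwise control constraints the maximum principle holds pointwise.

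Theorem 2 is a necessary condition of a different kind. It requires smooth $\Gamma$ and $A_0$, bounded data, pointwise constraints and a bounded optimal control. On each small box of a certain shape, the maximum principle then holds, up to an explicit error, with an *affine* function in place of the normal derivative. An example shows that this does not follow from the nonnegativity of all directional derivatives of $J$.

Theorem 3 applies this condition, under the same smoothness and boundedness of the data, to a quadratic control cost with Lipschitz bounds. For $N\ge2$, every locally optimal control is Hölder continuous, locally in $0<t<T$, with the exponents

$$\frac4{N+4}\ \text{ in space},\qquad \frac2{N+3}\ \text{ in time},$$

and neither exponent can be increased. For $N=1$ every exponent below $1/2$ is valid and larger ones can fail; the exponent $1/2$ itself is left open. Nothing is assumed about the free boundary or about strict complementarity. Theorem 1 is proved mainly with known tools, whereas we know of no earlier counterpart of Theorems 2 and 3.

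Section 1 fixes the notation and Section 2 treats the state system. The theorems are stated in Section 3 and proved in Sections 4, 5 and 6. Section 7 contains two examples.

**1. Notation and linear theory.** Let

$$A_0y=-\sum_{i,j}(a_{ij}(x)y_{x_i})_{x_j}+a_0(x)y,$$

where $a_{ij}=a_{ji}\in C^1(\bar\Omega)$ are uniformly elliptic and $0\le a_0\in L^\infty(\Omega)$. We write $A$ for its Dirichlet realization and $\partial_\nu$ for the outward conormal derivative. We put $L=\partial_t+A_0$, $L^*=-\partial_t+A_0$ and $d(x)=\operatorname{dist}(x,\Gamma)$.

The scalar products of $L^2(Q)$ and $L^2(\Sigma)$ are $(\cdot,\cdot)$ and $\langle\cdot,\cdot\rangle$. The norms of $L^2$ and $L^1$ are $\|\cdot\|$ and $\|\cdot\|_1$. Points of $\Sigma$ are written $z=(\sigma,t)$. For $X=(x,t)$ and $Y=(\xi,t')$ we set $|X-Y|=\max\{|x-\xi|,|t-t'|^{1/2}\}$.

Let $G(X,Y)$ be the Green function of $L$ on $\Omega\times R$, equal to zero for $t'\ge t$. Let $K(X,z)=-\partial_\nu G(X,\cdot)(z)$ be the Poisson kernel. For functions $\varphi$ on $Q$ and $v$ on $\Sigma$, and measures $\mu$ on the open set $Q$, put

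$$G\varphi=\int_QG(\cdot,Y)\varphi(Y)\,dY,\qquad Hv=\int_\Sigma K(\cdot,z)v(z)\,dz,$$

$$G^*\mu=\int_QG(X,\cdot)\,d\mu(X),\qquad H^*\mu=\int_QK(X,\cdot)\,d\mu(X).$$

We use the following standard facts (see [11] for the linear theory). The operators $G$ and $H$ are positive and compact between the $L^2$ spaces. The operator $G^*$ is the inverse of $L^*:\mathcal T\to L^2(Q)$, where

$$\mathcal T=\{q\in H^{2,1}(Q);\ q=0\text{ on }\Sigma,\ q(\cdot,T)=0\},$$

and $H^*=-\partial_\nu G^*$ on $L^2(Q)$. The function $Hv$ is continuous in $Q$, $H1\le1$, and $H^*1$ is bounded. For bounded $\varphi$, the function $G\varphi$ is continuous on $\bar Q$ and vanishes on $\Sigma$ and at $t=0$.

If $p=G^*\mu$ with $\mu$ finite, we define $\partial_\nu p=-H^*\mu$. This is the normal derivative in the sense of Green's formula:

$$\int_Q\chi\,d\mu=\int_Qp\,L\chi-\int_\Sigma\chi\,\partial_\nu p\qquad\text{for }\chi\in C^2(\bar Q),\ \chi(\cdot,0)=0. \tag{1.1}$$

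In Sections 5 and 7 we need the two-sided Gaussian estimate (see [13]). For $\tau=t-t'>0$ in a bounded interval,

$$C^{-1}e^{-C|x-\xi|^2/\tau}\le\frac{\tau^{N/2}\,G(X,Y)}{\min\{1,d(x)/\sqrt\tau\}\,\min\{1,d(\xi)/\sqrt\tau\}}\le Ce^{-|x-\xi|^2/(C\tau)}. \tag{1.2}$$

In particular, $G(X,Y)\le Cd(x)d(\xi)|X-Y|^{-N-2}$ and $K(X,z)\le C|X-z|^{-N-1}$.

For $Z,k\in L^2(Q)$ we write $LZ\preceq k$ if $(Z,L^*q)\le(k,q)$ for all nonnegative $q\in\mathcal T$. We call $S$ a *supersolution* if $L(-S)\preceq0$. The functions $G\varphi$, $Hv$ and $e^{-tA}w_0$ with nonnegative $L^2$ data are supersolutions. So are the functions $1_{\{t>t_1\}}$, $0\le t_1<T$.

**2. The state system.** Assume that $f\in L^2(Q)$, $\psi\in H^2(\Omega)$, $y_0\in L^2(\Omega)$ and $y_0\ge\psi$. Put

$$v=u-\psi,\qquad w=y-\psi,\qquad F=f-A_0\psi,\qquad W=e^{-tA}(y_0-\psi).$$

For $0\le v\in L^2(\Sigma)$ we understand (0.2) as

$$w=W+Hv+G(F+\lambda),\qquad\lambda\in L^2(Q),\qquad w\ge0,\quad\lambda\ge0,\quad w\lambda=0\ \text{ a.e.} \tag{2.1}$$

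The strong solutions of [2] satisfy (2.1). We use the first formula in (2.1) to define $w$ at every point where $G|F+\lambda|$ is finite.

**Lemma 1.** *If $LZ\preceq k$ and $k\le0$ a.e. on $\{Z>0\}$, then $Z\le0$.*

*Proof.* Let $q_n\in\mathcal T$ solve $L^*q_n+n1_{\{Z\le0\}}q_n=1_{\{Z>0\}}$. Then $q_n\ge0$, and the energy estimate gives $n\int_{\{Z\le0\}}q_n^2\le C$. Hence $\int_QZ^+\le(Z,L^*q_n)\le(k,q_n)\le C\|k\|n^{-1/2}$. ∎

**Proposition 1.** *Problem (2.1) has a unique solution $w=w(v)$, and $0\le\lambda\le F^-$. The map $v\mapsto w(v)$ is pointwise convex, takes weakly convergent sequences to strongly convergent ones in $L^2(Q)$, and satisfies*

$$w(v)-w(v')\le H(v-v')^+. \tag{2.2}$$

*Moreover, $w(v)\ge0$ at every point where it is defined.*

*Proof.* Lemma 1 with $Z=w-w'-H(v-v')^+$ and $k=\lambda$ gives (2.2) and uniqueness. Convexity follows in the same way, with $Z=w(cv+(1-c)v')-cw(v)-(1-c)w(v')$.

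For existence we use a bounded penalty of Lewy–Stampacchia type (cf. [10]). Let $\beta(r)=1-2r$ for $r\le0$ and $\beta(r)=((1-r)^+)^2$ for $r\ge0$. Let $F_\varepsilon=\max\{F,-1/\varepsilon\}$. The equation

$$w_\varepsilon=W+Hv+G(F_\varepsilon+\lambda_\varepsilon),\qquad\lambda_\varepsilon=F_\varepsilon^-\,\beta(w_\varepsilon/\varepsilon), \tag{2.3}$$

has a Lipschitz nonlinearity. It therefore has a unique solution $w_\varepsilon(v)$, which depends continuously on $Hv\in L^2(Q)$.

Since $F_\varepsilon+\lambda_\varepsilon\ge0$ on $\{w_\varepsilon<0\}$, Lemma 1 gives $w_\varepsilon\ge0$. Thus $0\le\lambda_\varepsilon\le F^-$ and $\lambda_\varepsilon w_\varepsilon\le\varepsilon F^-$. As $G$ is compact, any weak limit point of $\lambda_\varepsilon$ yields a solution of (2.1). The compactness of $G$ and $H$, the bound $\lambda\le F^-$ and uniqueness give the asserted continuity. Two more applications of Lemma 1 give an estimate which we shall need later:

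$$w(v)\le w_\varepsilon(v)\le w(v)+\varepsilon+G(F_\varepsilon-F). \tag{2.4}$$

Finally, let $G|F+\lambda|$ be finite at $X=(x,t)$. For almost all $t'<t$, the integral $\int_\Omega G(X,(\xi,t'))w(\xi,t')\,d\xi$ is nonnegative. By the semigroup property it equals the right side of (2.1) at $X$, with $v$ and $F+\lambda$ cut off after time $t'$. Letting $t'\uparrow t$ gives $w(X)\ge0$. ∎

**3. The control problem and the main results.** Let $y_d\in L^2(Q)$. Let $g:\Sigma\times R\to]-\infty,+\infty]$ be measurable for the product of the Lebesgue and Borel $\sigma$-fields, with $g(z,r)\ge-Cr^2-g_0(z)$ for some $g_0\in L^1(\Sigma)$. Put $\Phi(u)=\int_\Sigma g(z,u(z))\,dz$.

Given $U\subset L^2(\Sigma)$, we call $u\in U$ *admissible* if $u\ge\psi$ and $\Phi(u)<\infty$. We consider two cases:

(a) $U=L^2(\Sigma)$. Pointwise constraints, convex or not, are then included in $g$.

(b) $U$ is any convex set, and $g(z,\cdot)$ is convex.

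An admissible $u^*$ is *locally optimal* if it minimizes $J$ among the admissible controls in some $L^2(\Sigma)$-neighbourhood of $u^*$. Its state is denoted by $y^*$, and $j=y^*-y_d$.

**Theorem 1.** *Let $u^*$ be locally optimal, in case* (a) *or* (b)*. There is a finite measure $\mu$ on $Q$ such that $p=G^*(j-\mu)$ belongs to $L^\infty(0,T;L^2(\Omega))\cap L^2(0,T;H_0^1(\Omega))$, $\partial_\nu p\in L^2(\Sigma)$, and*

$$-p_t+A_0p=y^*-y_d-\mu\ \text{ in }Q,\qquad y^*=\psi\quad|\mu|\text{-a.e.}, \tag{3.1}$$

$$p\,(y_t^*+A_0y^*-f)=0\quad\text{a.e. on }Q, \tag{3.2}$$

$$-G^*j^-\le p\le G^*j^+,\qquad-H^*j^+\le\partial_\nu p\le H^*j^-,\qquad\mu^\pm(Q)\le\|j^\pm\|_1, \tag{3.3}$$

$$\langle\partial_\nu p,u^*-u\rangle\ge\Phi(u^*)-\Phi(u)\quad\text{for all admissible }u. \tag{3.4}$$

*In case* (a)*, for almost every $z=(\sigma,t)\in\Sigma$,*

$$\partial_\nu p(z)\,u^*(z)-g(z,u^*(z))=\max_{r\ge\psi(\sigma)}\{\partial_\nu p(z)\,r-g(z,r)\}. \tag{3.5}$$

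The terminal condition $p(\cdot,T)=0$ is contained in (3.3).

*Remark 1.* The problem of [2, Theorem 1] is case (b), with $U$ a convex subset of $X_q$. Its optimality system follows from Theorem 1, with two corrections. First, for the outward conormal, (1.1) requires the sign of $y^*-y_d$ in [2, (3.12)] to be reversed. Second, we do not assert that $p$ is continuous in time. Indeed, let $\psi=y_0=0$, $y_d=-1$ and $f=\operatorname{sgn}(t-T/2)$, and let $u=0$ be the only admissible control. Then (3.1) and (3.2) force $p$ to jump at $T/2$.

The remaining results use the following hypothesis.

(R) $\Gamma$ is of class $C^\infty$, $a_{ij},a_0\in C^\infty(\bar\Omega)$, and $\psi$, $y_0$, $y_d$, $f-A_0\psi$ are bounded.

Fix $0<\eta<1/4$, and put $\theta=1$ if $N\ge2$ and $\theta=1-\eta$ if $N=1$. Fix smooth local coordinates $s\in R^{N-1}$ on an open part $\Gamma'$ of $\Gamma$, and a compact set $\Sigma'\subset\Gamma'\times]0,T[$. For $N=1$, $\Gamma'$ is a point and there is no variable $s$. For $z_0=(s^0,t_0)\in\Sigma'$ define

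$$E_h(z_0)=\{(s,t);\ |s_i-s_i^0|<h^{(N+4)/4}\text{ for all }i,\ \ |t-t_0|<h^{(N+3)/2}\}.$$

**Theorem 2.** *Assume* (R)*. Let $u^*$ be locally optimal in case* (a)*, with $u^*\le\psi+M$ for a constant $M$. There are $C,h_0>0$ with the following property. For every box $E=E_h(z_0)$ with $z_0\in\Sigma'$ and $h<h_0$, there is an affine function $\zeta$ of $(s,t)$ such that $\operatorname{osc}_E\zeta\le Ch^{\eta/5}$ and*

$$\frac1{|E|}\int_E\ \sup_{\psi\le r\le\psi+M}\Big\{\big[\zeta r-g(z,r)\big]-\big[\zeta u^*-g(z,u^*)\big]-Ch^\theta|r-u^*|\Big\}\,dz\le Ch^{2\theta}. \tag{3.6}$$

**Theorem 3.** *Assume* (R) *and case* (a)*, with*

$$g(z,r)=\frac\kappa2|r-u_d(z)|^2\ \text{ if }u_1(z)\le r\le u_2(z),\qquad g(z,r)=+\infty\ \text{ otherwise}.$$

*Here $\kappa>0$, the functions $u_d,u_1,u_2$ are Lipschitz on $\bar\Sigma$, and $\psi\le u_1<u_2$. The choice $u_2\equiv+\infty$ is also allowed. Then an optimal control exists. Every locally optimal control has a continuous representative, which satisfies on each compact subset of $\Sigma$*

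$$|u^*(\sigma,t)-u^*(\sigma',t')|\le C\big(|\sigma-\sigma'|^{4\theta/(N+4)}+|t-t'|^{2\theta/(N+3)}\big). \tag{3.7}$$

*For every $N$ there are such data for which the optimal control is unique, admits no local Hölder exponent greater than $2/(N+3)$ in $t$, and, if $N\ge2$, admits none greater than $4/(N+4)$ in $\sigma$.*

**4. Proof of Theorem 1.** Let $v^*,w^*,\lambda^*$ correspond to $u^*$. For $0\le k\in L^2(Q)$, the functional $I_k(v)=(k,w(v^+))$ is convex and continuous on $L^2(\Sigma)$, by Proposition 1. We first represent its subgradients. The use of pointwise convexity follows [8], [9], and the adapted penalization below is that of [2].

**Lemma 2.** *Let $e\in\partial I_k(v^*)$. There is a measure $\mu\ge0$ on $Q$ with $\mu(Q)\le\|k\|_1$ such that $p=G^*(k-\mu)$ and $e'=H^*(k-\mu)$ are nonnegative, $p\in L^\infty(0,T;L^2)\cap L^2(0,T;H_0^1)$, $p\lambda^*=0$ a.e., $w^*=0$ $\mu$-a.e., and*

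$$\langle e,v-v^*\rangle\le\langle e',v-v^*\rangle\le I_k(v)-I_k(v^*)\qquad\text{for all }v\ge0. \tag{4.1}$$

*Proof.* Let $v_\varepsilon$ minimize $(k,w_\varepsilon(v))-\langle e,v\rangle+\frac12\|v-v^*\|^2$ over $v\ge0$. By (2.4) and the choice of $e$,

$$\tfrac12\|v_\varepsilon-v^*\|^2\le(k,w_\varepsilon(v^*)-w^*)\to0.$$

From now on $w_\varepsilon$ and $\lambda_\varepsilon$ correspond to $v_\varepsilon$. By (2.2) and (2.4), $w_\varepsilon\to w^*$ strongly. Hence $\lambda_\varepsilon\to\lambda^*$ weakly in $L^2(Q)$.

Put $m_\varepsilon=-\varepsilon^{-1}F_\varepsilon^-\beta'(w_\varepsilon/\varepsilon)\ge0$. Let $p_\varepsilon\in\mathcal T$ solve $L^*p_\varepsilon+m_\varepsilon p_\varepsilon=k$, and set $\mu_\varepsilon=m_\varepsilon p_\varepsilon$. Then $p_\varepsilon\ge0$. The Gâteaux gradient of $v\mapsto(k,w_\varepsilon(v))$ at $v_\varepsilon$ is

$$e_\varepsilon=-\partial_\nu p_\varepsilon=H^*(k-\mu_\varepsilon),\qquad0\le e_\varepsilon\le H^*k.$$

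Minimality gives $\langle e_\varepsilon-e+v_\varepsilon-v^*,v-v_\varepsilon\rangle\ge0$ for $v\ge0$. Along a subsequence, $e_\varepsilon$ converges weakly to some $\bar e\ge0$, and

$$\langle\bar e-e,v-v^*\rangle\ge0\qquad\text{for all }v\ge0. \tag{4.2}$$

Every supersolution $S$ satisfies $(S,L^*p_\varepsilon)\ge0$, that is, $(S,\mu_\varepsilon)\le(S,k)$. In particular,

$$\int_{\{t>t_1\}}\mu_\varepsilon\le\int_{\{t>t_1\}}k\quad(0\le t_1<T),\qquad(G|\varphi|,\mu_\varepsilon)\le C\|\varphi\|. \tag{4.3}$$

Where $\mu_\varepsilon>0$ we have $w_\varepsilon<\varepsilon$, and hence $w^*\le\varepsilon+H|v_\varepsilon-v^*|$. The right side is a supersolution, so

$$(w^*,\mu_\varepsilon)\to0. \tag{4.4}$$

The energy estimate bounds $p_\varepsilon$ in $L^\infty(0,T;L^2)\cap L^2(0,T;H_0^1)$. By (4.3), $\partial_tp_\varepsilon$ is bounded in $L^1(0,T;H^{-n}(\Omega))$ for large $n$. These two bounds imply relative compactness in $L^2(Q)$ [14, Corollary 4]. We may thus assume that $p_\varepsilon\to p\ge0$ strongly, and that $\mu_\varepsilon\to\mu$ vaguely on the open set $Q$, with $\mu(Q)\le\|k\|_1$.

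Since $\beta\le-\beta'$ on $[0,\infty[$, we have $\lambda_\varepsilon p_\varepsilon\le\varepsilon\mu_\varepsilon$. Hence $p\lambda^*=0$.

Call a function $S\ge0$ *tight* if $\limsup_\varepsilon\int_{Q\setminus Q'}S\mu_\varepsilon$ can be made arbitrarily small by choosing a compact set $Q'\subset Q$. For bounded $\varphi$ the function $G|\varphi|$ is tight. Indeed, it vanishes continuously on $\Sigma$ and at $t=0$, and the first inequality in (4.3) controls the mass near $t=T$. The second inequality extends this to all $\varphi\in L^2(Q)$. Since $Hv^*\le w^*+GF^-$, (4.4) shows that $Hv^*$ is tight as well. Consequently, for bounded $\varphi$ and $v\ge0$,

$$(G\varphi,\mu_\varepsilon)\to\int G\varphi\,d\mu,\qquad(Hv^*,\mu_\varepsilon)\to\int Hv^*d\mu,\qquad\liminf\,(Hv,\mu_\varepsilon)\ge\int Hv\,d\mu.$$

These relations say that $p=G^*(k-\mu)$, $\langle e'-\bar e,v^*\rangle=0$ and $e'\ge\bar e$. Together with (4.2), they give the first inequality in (4.1).

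As $G^*\mu\le G^*k$, we also have $\int G|\varphi|\,d\mu\le C\|\varphi\|$. Every state is therefore defined $\mu$-a.e. Let $w^n$ be obtained from $w^*$ by truncating $F+\lambda^*$ at the levels $\pm n$ in (2.1). Then $w^n$ is continuous in $Q$. The integrals of $|w^n-w^*|$ against $\mu$ and $\mu_\varepsilon$ tend to zero as $n\to\infty$, uniformly in $\varepsilon$. Since $\int|w^n|\,d\mu\le\liminf_\varepsilon(|w^n|,\mu_\varepsilon)$, (4.4) gives $\int|w^*|\,d\mu=0$.

Finally, if $(w,\lambda)$ corresponds to $v\ge0$, Fubini's theorem yields

$$(k,w-w^*)=\langle e',v-v^*\rangle+(p,\lambda-\lambda^*)+\int(w-w^*)\,d\mu.$$

The last two terms equal $(p,\lambda)$ and $\int w\,d\mu$. They are nonnegative by Proposition 1, and (4.1) follows. ∎

We regard $\Phi$ and $I=\frac12\|y-y_d\|^2$ as functions of $v$. Let $\mathcal C$ be the convex hull of the pairs $(v,\Phi(v))$ with $v+\psi$ admissible. Take $(v,\gamma)=\sum_ic_i(v_i,\Phi(v_i))\in\mathcal C$ and put $v_\tau=v^*+\tau(v-v^*)$. We claim that, for small $\tau>0$,

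$$I(v_\tau)-I(v^*)+\tau(\gamma-\Phi(v^*))\ge0. \tag{4.5}$$

In case (b) this follows from convexity. In case (a), choose for each $n$ disjoint sets $B_i^n\subset\Sigma$ whose characteristic functions tend weak-star to the constants $\tau c_i$. Let $v^n=v_i$ on $B_i^n$ and $v^n=v^*$ elsewhere. Then $v^n\to v_\tau$ weakly, and

$$\Phi(v^n)\to\Phi(v^*)+\tau(\gamma-\Phi(v^*)),\qquad\|v^n-v^*\|^2\to\tau\sum_ic_i\|v_i-v^*\|^2.$$

Local optimality and Proposition 1 give (4.5).

Apply Lemma 2 with $k=j^-$ and any subgradient, and denote the resulting $\mu,p,e'$ by $\mu_2,p_2,e_2$. By (2.2), (4.1) and convexity,

$$I(v_\tau)-I(v^*)=(j,w(v_\tau)-w^*)+O(\tau^2)\le\tau\big[I_{j^+}(v)-I_{j^+}(v^*)-\langle e_2,v-v^*\rangle\big]+O(\tau^2).$$

Hence, by (4.5),

$$I_{j^+}(v)-I_{j^+}(v^*)\ge\langle e_2,v-v^*\rangle+\Phi(v^*)-\gamma\qquad\text{for all }(v,\gamma)\in\mathcal C,$$

with equality at $(v^*,\Phi(v^*))$. Since $I_{j^+}$ is convex and continuous on the whole space, the separation theorem provides $e\in\partial I_{j^+}(v^*)$ such that the inequality remains true with $\langle e,v-v^*\rangle$ on the left.

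Apply Lemma 2 with $k=j^+$ and this $e$, obtaining $\mu_1,p_1,e_1$. By (4.1),

$$\langle e_1-e_2,v-v^*\rangle\ge\Phi(v^*)-\Phi(v)$$

whenever $v+\psi$ is admissible. Put $\mu=\mu_1-\mu_2$ and $p=p_1-p_2$. Then $\partial_\nu p=e_2-e_1$, and (3.1)–(3.4) follow.

Suppose that, in case (a), (3.5) fails on a set of positive measure. The measurable selection theorem [7, Chapter III] gives on this set a measurable $r(z)\ge\psi$ for which $\partial_\nu p\,r-g(z,r)$ is strictly larger than at $u^*$. Replace $u^*$ by $r$ on a subset of positive measure where $r$ and $g(z,r)$ are bounded. The resulting control contradicts (3.4). ∎

**5. Proof of Theorem 2.** Fix $E=E_h(z_0)$ with $h$ small. Constants $C$ do not depend on $h$ or $z_0$, while $C_h$ may depend on $h$. Put

$$R=h^{(N+2)/4},\qquad\ell=Rh^{1/4},\qquad\rho_0=Rh^{1/(4+4\eta)}.$$

The half-widths of $E$ are $Rh^{1/2}$ in space and $R^2h^{1/2}=\ell^2$ in time. Thus $E$ lies within distance $C\ell$ of $z_0$. Direct computation gives

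$$R^{N+3}\le Ch|E|,\qquad\ell\le\rho_0\le h^\theta,\qquad\rho_0^{N+3}\le h^\theta R^{N+3}, \tag{5.1}$$

$$\ell/\rho\le\ell/\rho_0=(\rho_0/R)^\eta\le\min\{(\rho/R)^\eta,\ h^{\eta/5}\}\qquad\text{for }\rho\ge\rho_0. \tag{5.2}$$

Let $Q_\rho=\{X\in Q;\ |X-z_0|<\rho\}$. We divide $Q\setminus Q_{\rho_0}$ into the finitely many nonempty shells $Q_\rho\setminus Q_{\rho/2}$, where $\rho=2^i\rho_0$ and $i\ge1$. Sums over $\rho$ refer to these values.

The first lemma shows that the second derivatives of the Poisson kernel are small wherever the kernel itself is small.

**Lemma 3.** *Let $X\in Q_\rho\setminus Q_{\rho/2}$ have space component $x$, and put $k(z)=\rho^{N+2}K(X,z)/d(x)$. Let $D$ denote differentiation in the variables $(s/\rho,t/\rho^2)$ of $z$. Then $k+|Dk|+|D^2k|\le C$ on $E$. If $\rho\le R$, then also*

$$\sup_E|D^2k|\le C\Big\{(R/\rho)^{4\eta}\inf_Ek+(\rho/R)^5\Big\}. \tag{5.3}$$

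*Proof.* For $|Y-z_0|<\rho/4$, the function $q(Y)=G(X,Y)$ solves $L^*q=0$ and vanishes on $\Gamma$. By (1.2), $0\le q\le Cd(x)\rho^{-N-1}$ there. The boundary Schauder estimates give $|D^nk|\le C_n$ for $|z-z_0|<\rho/8$ in the chart, for every $n$. This proves the first assertion.

Now let $\rho\le R$ and $\delta=(\rho/R)^\eta/32$. Fix $z=(\sigma,t)\in E$ and put

$$z^+=(\sigma,t+2\delta^2\rho^2),\qquad B=\{Y\in\Omega\times R;\ |Y-z^+|<\delta\rho\}.$$

By (5.2), $B$ lies within distance $\rho/8$ of $z_0$ when $h$ is small. For $t'>t$ we have

$$K(X,z)\ge\int_\Omega q(\xi,t')\,K((\xi,t'),z)\,d\xi.$$

Indeed, this is an equality by the semigroup property if $t'$ precedes the time of $X$, and otherwise the right side vanishes. The lower bound in (1.2) gives $K((\xi,t'),z)\ge C^{-1}d(\xi)(\delta\rho)^{-N-2}$ on $B$. Therefore

$$\frac1{|B|}\int_Bq\,d\le C(\delta\rho)^2K(X,z).$$

Let $B'$ be the concentric cylinder of half the radius. The local maximum estimate up to the boundary, which holds with every positive exponent, and Hölder's inequality give

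$$\sup_{B'}q\le C\Big(\frac1{|B|}\int_Bq^{1/3}\Big)^3\le C\Big(\frac1{|B|}\int_Bq\,d\Big)\Big(\frac1{|B|}\int_Bd^{-1/2}\Big)^2\le C\delta\rho\,K(X,z).$$

The Schauder estimates on $B'$ now yield

$$|D_s^\alpha D_t^ik(z^+)|\le C_{\alpha,i}\,\delta^{-|\alpha|-2i}\,k(z).$$

By (5.2), any $z'\in E$ differs from $z^+$ by $O(\delta)$ in $s/\rho$ and by $O(\delta^2)$ in $t/\rho^2$. Expand $D^2k$ at $z^+$ to order $n-1$. Estimate the coefficients by the last inequality, and the remainder by $|D^{n+2}k|\le C_{n+2}$. We obtain

$$|D^2k(z')|\le C_n\big(\delta^{-4}k(z)+\delta^n\big).$$

Since $z,z'\in E$ are arbitrary, the choice $n\ge5/\eta$ gives (5.3). ∎

Let $\xi_E:E\to]-1,1[^N$ be the coordinates $(s,t)$, centred at $z_0$ and divided by the half-widths of $E$. The next estimate is the main step.

**Proposition 2.** *Assume* (R)*. Let $v,\tilde v\in L^2(\Sigma)$ be nonnegative and equal outside $E$. Put $a=\tilde v-v$, $m_0=\int_Ea\,dz$ and $m'=\int_Ea\,\xi_E\,dz$. Then*

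$$\|w(\tilde v)-w(v)\|_1\le C\big\{h^\theta\|a\|_1+h^{2\theta}|E|+h^{\eta/5}|m'|\big\}+C_h|m_0|. \tag{5.4}$$

*Proof.* We have $\tilde w-w=Ha+G(\tilde\lambda-\lambda)$, and we estimate the two terms separately.

*The linear term.* Put $\omega_\rho=h^{1/2}(R/\rho+R^2/\rho^2)$. Then $\omega_\rho\le2\ell/\rho$, so $\sum_\rho\omega_\rho\le Ch^{\eta/5}$. For $X\in Q_\rho\setminus Q_{\rho/2}$, Taylor's formula for $k$ at $z_0$ gives

$$|Ha(X)|\le C\,\frac{d(x)}{\rho^{N+2}}\Big\{|m_0|+\omega_\rho|m'|+\omega_\rho^2\,\|a\|_1\sup_E|D^2k|\Big\}. \tag{5.5}$$

The integral of $d(x)\rho^{-N-2}$ over the shell is at most $C\rho$, and $\sum_\rho\rho\,\omega_\rho^2\le C\ell$. Also $\int_{Q_{\rho_0}}K(X,z)\,dX\le C\rho_0$ for $z\in E$. By (5.1),

$$\|Ha\|_1\le C\big\{|m_0|+h^{\eta/5}|m'|+h^\theta\|a\|_1\big\}. \tag{5.6}$$

*An improvement on the coincidence set.* Put $t_1=t_0-\ell^2$ and

$$Z=H(v1_E)-G(F^-1_{\{t>t_1\}})-w.$$

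Then $Z\le0$ for $t\le t_1$. Moreover $LZ\preceq-F^-1_{\{t>t_1\}}-F$, and the right side is nonpositive for $t>t_1$. Lemma 1 gives $Z\le0$. By (1.2), $G1_{\{t>t_1\}}\le Cd(x)\sqrt{(t-t_1)^+}\le C\rho\,d(x)$ on $Q_\rho$. Thus, at almost every point $X$ of the shell where $w(X)=0$,

$$\int_Ekv\,dz\le C\rho^{N+3}.$$

Both controls are nonnegative, so $\|a\|_1\le2\int_Ev+|m_0|$. At these points we therefore have

$$\|a\|_1\inf_Ek\le C(\rho^{N+3}+|m_0|).$$

For $\rho\le R$ we insert this and (5.3) into (5.5), using $\omega_\rho^2\le4h(R/\rho)^4$. For $\rho>R$ we use only $|D^2k|\le C$ and $\omega_\rho^2\le4h(R/\rho)^2$. The result is

$$|Ha|\le c_\rho\,\rho^{-N-2}d\qquad\text{a.e. on }\{w=0\}\cap(Q_\rho\setminus Q_{\rho/2}), \tag{5.7}$$

where

$$c_\rho=C_h|m_0|+C\omega_\rho|m'|+Ch\cdot\begin{cases}R^{N+3}(\rho/R)^{N-1-4\eta}+(\rho/R)\|a\|_1,&\rho\le R,\\(R/\rho)^2\|a\|_1,&\rho>R.\end{cases}$$

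The sum of $(\rho/R)^{N-1-4\eta}$ over $\rho\le R$ is bounded if $N\ge2$. If $N=1$, it is at most $C(R/\rho_0)^{4\eta}\le Ch^{-\eta}$. By (5.1), $\sum_\rho c_\rho$ is therefore bounded by the right side of (5.4).

*The reaction term.* Choose $\varphi_0\in C^\infty(\bar\Omega)$ with $d\le\varphi_0\le Cd$. Let $\varphi$ be the product of $\varphi_0$ and a standard cut-off function which equals $1$ on $Q_\rho$ and vanishes for $|X-z_0|\ge2\rho$. Then $|L\varphi|\le C/\rho$. The supersolution

$$S_\rho=G|L\varphi|+e^{-tA}\varphi(\cdot,0)$$

satisfies $S_\rho\ge\varphi\ge0$, and hence $S_\rho\ge d$ on $Q_\rho$. Since $G^*1\le Cd$, we have $\|S_\rho\|_1\le C\rho^{N+2}$. Put

$$S=G(F^-1_{Q_{\rho_0}})+\sum_\rho c_\rho\,\rho^{-N-2}S_\rho,\qquad\text{so that}\qquad\|S\|_1\le C\rho_0^{N+3}+C\sum_\rho c_\rho.$$

Now let $Z=G(\lambda-\tilde\lambda)-S=w-\tilde w+Ha-S$. Since $\lambda\le F^-$, we have $LZ\preceq\lambda1_{Q\setminus Q_{\rho_0}}$. Almost everywhere on the set where this right side is positive, $w=0$ and hence $Z\le Ha-S\le0$ by (5.7). Lemma 1 gives $Z\le0$.

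Interchanging $v$ and $\tilde v$, we conclude that $|G(\tilde\lambda-\lambda)|\le S$. Together with (5.1) and (5.6), this proves (5.4). ∎

To finish the proof of Theorem 2, consider all $v$ with $0\le v\le M$, $\Phi(v)<\infty$ and $v=v^*$ outside $E$. For small $h$ they lie in the neighbourhood where $u^*$ is optimal. Their states are uniformly bounded, so

$$\Phi(v)-\Phi(v^*)\ge I(v^*)-I(v)\ge-C\|w(v)-w^*\|_1.$$

Let $m_0,m'$ be the moments of $v-v^*$. By (5.4),

$$\Psi(v):=\Phi(v)-\Phi(v^*)+Ch^\theta\|v-v^*\|_1+Ch^{2\theta}|E|\ \ge\ -C_h|m_0|-Ch^{\eta/5}|m'|.$$

Two such controls may be mixed on arbitrary measurable subsets of $E$. By Lyapunov's convexity theorem, the set of all triples $(m_0,m',\Psi(v))$ is therefore convex. It does not meet the open convex cone

$$\{(m_0,m',\gamma);\ \gamma<-C_h|m_0|-Ch^{\eta/5}|m'|\}.$$

Separation gives a number $\zeta_0$ and a vector $\zeta'$ with $|\zeta'|\le Ch^{\eta/5}$ such that

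$$\Psi(v)\ge\zeta_0m_0+\zeta'\cdot m'=\int_E\zeta\,(v-v^*)\,dz,\qquad\zeta=\zeta_0+\zeta'\cdot\xi_E.$$

This is (3.6) with the supremum outside the integral. The integrand vanishes at $r=u^*$, and measurable selection, used as at the end of Section 4, moves the supremum inside. ∎

**6. Proof of Theorem 3.** The functional $\Phi$ is convex, lower semicontinuous and coercive, so existence follows from Proposition 1.

Let $u^*$ be locally optimal. If $u_2\equiv+\infty$, then (3.5) gives $u^*=\max\{u_1,u_d+\kappa^{-1}\partial_\nu p\}$. By (3.3), $\partial_\nu p\le H^*(y_d-\psi)^+\le C$. Thus $u^*$ is bounded, and we may replace $u_2$ by a large constant. In either case Theorem 2 applies with $M=\sup(u_2-\psi)$.

The rest of the proof adapts Campanato's comparison of means and Marchaud's iteration of second differences. Let $E=E_h(z_0)$, and let $\bar u(z)$ be the projection of $u_d+\zeta/\kappa$ onto $[u_1(z),u_2(z)]$. It maximizes the strongly concave function $r\mapsto\zeta r-g(z,r)$. Hence the supremum in (3.6) is at least

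$$\frac\kappa2|\bar u-u^*|^2-Ch^\theta|\bar u-u^*|,$$

and the mean of $|\bar u-u^*|^2$ over $E$ is at most $Ch^{2\theta}$. Let $P$ be the projection of $u_d(z_0)+\zeta/\kappa$ onto $[u_1(z_0),u_2(z_0)]$. The Euclidean diameter of $E$ is at most $Ch$, so

$$\frac1{|E|}\int_E|u^*-P|\le Ch^\theta,\qquad\operatorname{osc}_EP\le Ch^{\eta/5}. \tag{6.1}$$

From now on means are taken with respect to $ds\,dt$, which changes only the constants. Let $M_h(z_0)$ be the mean of $u^*$ over $E_h(z_0)$. It is continuous in $z_0$, and (6.1) gives $|M_h-M_{h/2}|\le Ch^{\eta/5}$. Hence $M_{2^{-n}}$ converges locally uniformly, and $u^*$ has a continuous representative.

Fix $\bar z\in\Sigma$. Since $u_1<u_2$, either $u^*(\bar z)<u_2(\bar z)$ or $u^*(\bar z)>u_1(\bar z)$. In the first case, (6.1) and continuity show that $P<u_2(z_0)$ on $E$ for all $z_0$ near $\bar z$ and all small $h$. Then $P$ is the maximum of a constant and an affine function on $E$, so it is convex there. In the second case $P$ is concave, and we argue with $-u^*$. We may thus assume that $P$ is convex.

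Write the half-widths of $E_h$ as $b(h)=(h^{\gamma_1},\dots,h^{\gamma_N})$. All $\gamma_i$ exceed $1$, so $\Lambda=\min_i2^{\gamma_i}>2$. Take the function $P$ belonging to $E_{2h}(z_0)$, and let $\phi(b)$ be its mean over the concentric box with half-widths $b$. The function $\phi$ is convex and even in each $b_i$, hence nondecreasing in each $b_i\ge0$. Componentwise, $b(2h)-b(h)\ge\Lambda(b(h)-b(h/2))$. Therefore

$$\phi(b(2h))-\phi(b(h))\ge\Lambda\big[\phi(b(h))-\phi(b(h/2))\big]\ge0.$$

By (6.1),

$$-Ch^\theta\le M_h-M_{h/2}\le\Lambda^{-1}(M_{2h}-M_h)+Ch^\theta.$$

Iterate the upper inequality until the box reaches a fixed size. Since $\Lambda>2^\theta$ and $u^*$ is bounded, we get $|M_h-M_{h/2}|\le Ch^\theta$. Summation gives

$$|u^*-M_h|\le Ch^\theta\qquad\text{near }\bar z. \tag{6.2}$$

Let $e$ be a vector of length $h^{\gamma_i}$ along the $i$-th coordinate axis. The boxes $E_h(z_0\pm e)$ lie in $E_{2h}(z_0)$. Convexity of $P$, (6.1) and (6.2) yield

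$$u^*(z_0+e)-2u^*(z_0)+u^*(z_0-e)\ge-Ch^\theta.$$

With $z=z_0-e$, and $|e|$ denoting the Euclidean length, this reads

$$u^*(z+e)-u^*(z)\le\tfrac12\big(u^*(z+2e)-u^*(z)\big)+C|e|^{\theta/\gamma_i}.$$

Since $\theta/\gamma_i<1$, iteration up to a fixed length gives $u^*(z+e)-u^*(z)\le C|e|^{\theta/\gamma_i}$ in a smaller neighbourhood of $\bar z$. Replacing $(z,e)$ by $(z+e,-e)$ gives the reverse bound. As $\gamma_i=(N+4)/4$ for the space variables and $\gamma_N=(N+3)/2$, (3.7) follows by a finite covering.

The last assertion of the theorem is Example 1 below. ∎

**7. Two examples.** In both examples $\Gamma$ is smooth, $A_0=-\Delta$, $\psi=y_0=u_1=0$, $u_2=+\infty$ and $\kappa=1$.

*Example 1* (The exponents cannot be increased). We first construct a profile in the half-space $\{x_N>0\}$, writing $x=(x',x_N)$. Let $V$ be the backward Green potential of a source $m\ge0$, so that $-V_t-\Delta V=m$ and $V=0$ for $x_N=0$. Put $k(x',t)=V_{x_N}(x',0,t)$.

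For a unit mass at $x'=0$, $x_N=1$, $t=0$, we have

$$k=c\,|t|^{-(N+2)/2}\exp\Big(-\frac{1+|x'|^2}{4|t|}\Big)\ \text{ for }t<0,\qquad k=0\ \text{ for }t\ge0.$$

This function is smooth, tends to zero at infinity, and has a unique maximum, which is nondegenerate. A sufficiently fine mollification of the mass changes $k$ arbitrarily little in the $C^2$ norm, so it preserves these properties. After a translation in $(x',t)$ and a normalization, we obtain $0\le m\in C_0^\infty(\{x_N>1/2\})$ such that

$$k(0,0)=1,\qquad0\le k\le1-c\min\{1,|x'|^2+t^2\},\qquad0\le V\le Bx_N \tag{7.1}$$

for some constants $c,B>0$. Moreover, $V+|X|\,|\nabla V|\le C|X|^{-N-1}$ for large $|X|$.

Let $\Omega$ coincide with the half-space near the origin. Choose a nonnegative $p_0\in C^\infty(\bar Q)\cap\mathcal T$ which equals $2Bx_N$ in a neighbourhood $\mathcal O$ of $(0,T/2)$. Take points $z_n=(0,t_n)\in\mathcal O$ with $t_n$ strictly decreasing to $T/2$. Put

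$$R_n=h_n^{(N+2)/4},\qquad\rho_n=R_n^{(N+2)/(N+3)},\qquad V_n=(1+h_n)R_n\,V\Big(\frac x{R_n},\frac{t-t_n}{R_n^2}\Big).$$

Here the numbers $0<h_n\le2^{-n}$ are chosen sufficiently small. In particular, the cylinders $\{|X-z_n|<2\rho_n\}$ are to be disjoint and contained in $\mathcal O$.

Let $\chi_n$ be a standard cut-off function for the $n$-th cylinder, equal to $1$ for $|X-z_n|\le\rho_n$. Let $m_n=L^*V_n\ge0$. The decay of $V$ gives

$$|L^*(\chi_nV_n)-m_n|\le CR_n^{N+2}\rho_n^{-N-3}=C.$$

Also $\|m_n\|^2\le CR_n^N$. Hence $p=p_0-\sum\chi_nV_n$ belongs to $\mathcal T$, is nonnegative by (7.1), and satisfies

$$L^*p=j-\mu,\qquad\text{where }j\in L^\infty(Q)\text{ and }\mu=\sum m_n\ge0.$$

Put $u_d=-1-\partial_\nu p_0$, which is smooth, and

$$u^*=(u_d+\partial_\nu p)^+=\sum_nv_n,\qquad v_n=(\chi_n\partial_{x_N}V_n-1)^+.$$

By (7.1), $0\le v_n\le v_n(z_n)=h_n$, and $v_n$ is supported in the set

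$$|x'|\le Ch_n^{(N+4)/4},\qquad|t-t_n|\le Ch_n^{(N+3)/2}. \tag{7.2}$$

Thus $\|v_n\|_1\le CR_n^{N+3}$, and the support of $v_n$ lies within distance $CR_nh_n^{1/4}$ of $z_n$. By (1.2) and the local gradient estimate,

$$Hv_n+R_n|\nabla Hv_n|\le CR_n^2\qquad\text{for }R_n/4\le|X-z_n|\le R_n/2.$$

Let $\tilde\chi_n$ be a standard cut-off function, equal to $1$ for $|X-z_n|\le R_n/4$ and to $0$ for $|X-z_n|\ge R_n/2$. Define

$$y^*=\sum_n\tilde\chi_nHv_n\ge0,\qquad f=Ly^*,\qquad y_d=y^*-j.$$

Then $f$ and $y_d$ are bounded, so (R) holds. The function $y^*$ is the state of $u^*$, with $\lambda^*=0$, and $\mu y^*=0$. For any admissible $u$, with state $y$ and reaction $\lambda$,

$$(j,y-y^*)=-\langle\partial_\nu p,u-u^*\rangle+(p,\lambda)+(\mu,y)\ge-\langle\partial_\nu p,u-u^*\rangle.$$

Since $\langle u^*-u_d-\partial_\nu p,u-u^*\rangle\ge0$, we obtain $J(u)\ge J(u^*)+\frac12\|u-u^*\|^2$. So $u^*$ is the unique optimal control. It falls from $h_n$ to $0$ within the distances (7.2). Near $(0,T/2)$ it therefore has no Hölder exponent greater than $2/(N+3)$ in time and, if $N\ge2$, none greater than $4/(N+4)$ in space.

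*Example 2* (Theorem 2 does not follow from first order stationarity). Let $u_d=0$ and $f=-1_{\{t<T/2\}}$. Let $p_0=(T-t)\varphi(x)$, where $\varphi$ is smooth, with $\varphi=0$ and $\partial_\nu\varphi=1$ on $\Gamma$. Put

$$u^*=(T-t)1_{\{t>T/2\}},\qquad y^*=Hu^*,\qquad y_d=y^*-L^*p_0.$$

Then (R) holds and $y^*$ is the state of $u^*$. We claim that

$$\lim_{\tau\downarrow0}\tau^{-1}\big[J(u^*+\tau(u-u^*))-J(u^*)\big]=0\qquad\text{for every admissible }u. \tag{7.3}$$

Since $J$ is locally Lipschitz on the admissible set, it suffices to consider bounded $u$. Put $a=u-u^*$, and let $y_\tau$ be the state of $u^*+\tau a$. It is continuous in $Q$.

For $t\le T/2$, (2.2) gives $0\le y_\tau\le C\tau$. On the same time interval, Lemma 1 gives $y_\tau\le|x-x_0|^2/(2N)$ whenever $d(x_0)^2\ge2N\tau\sup u$. Hence, for $t\le T/2$, the state $y_\tau$ vanishes outside a boundary layer of width $C\sqrt\tau$, and $\|y_\tau(\cdot,t)\|=o(\tau)$ uniformly.

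For $t>T/2$ the reaction vanishes, because $F^-=0$ there. It follows that $\tau^{-1}(y_\tau-y^*)\to H(a1_{\{t>T/2\}})$ in $L^2(Q)$. The limit in (7.3) is therefore

$$\big(L^*p_0,H(a1_{\{t>T/2\}})\big)+\langle u^*,a\rangle=-\langle T-t,\,a1_{\{t>T/2\}}\rangle+\langle u^*,a\rangle=0.$$

Since $g$ is convex, (7.3) implies (4.5) up to an error $o(\tau)$, which is all that Section 4 uses. Thus $u^*$ satisfies every conclusion of Theorem 1. On the other hand, $u^*$ jumps at $t=T/2$, and Section 6 derives continuity from the conclusion of Theorem 2 alone. That conclusion therefore fails for every $M\ge T$, and $u^*$ is not locally optimal.

## REFERENCES

1. Arada, N. and Raymond, J.-P. — *Dirichlet boundary control of semilinear parabolic equations. Part 1: Problems with no state constraints*, Appl. Math. Optim. 45 (2002), 125–143.
2. Barbu, V. — *Necessary conditions for boundary control problems governed by parabolic variational inequalities*, An. Şt. Univ. „Al. I. Cuza" Iaşi, s. I a, 26 (1980), f. 1.
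3. Barbu, V. — *Optimal Control of Variational Inequalities*, Research Notes in Mathematics 100, Pitman, 1984.
4. Bergounioux, M. and Zidani, H. — *Pontryagin maximum principle for optimal control of variational inequalities*, SIAM J. Control Optim. 37 (1999), 1273–1290.
5. Blomeyer, S. and Christof, C. — *Directional differentiability for the solution map of the bilateral parabolic obstacle problem*, arXiv:2609.12979 (2026).
6. Bonnans, J. F. and Tiba, D. — *Pontryagin's principle in the control of semilinear elliptic variational inequalities*, Appl. Math. Optim. 23 (1991), 299–312.
7. Castaing, C. and Valadier, M. — *Convex Analysis and Measurable Multifunctions*, Lecture Notes in Mathematics 580, Springer, 1977.
8. Christof, C. — *Sensitivity analysis and optimal control of obstacle-type evolution variational inequalities*, SIAM J. Control Optim. 57 (2019), 192–218.
9. Christof, C. and Wachsmuth, G. — *Lipschitz stability and Hadamard directional differentiability for elliptic and parabolic obstacle-type quasi-variational inequalities*, arXiv:2105.05895 (2021).
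10. Kinderlehrer, D. and Stampacchia, G. — *An Introduction to Variational Inequalities and Their Applications*, Academic Press, 1980.
11. Lieberman, G. M. — *Second Order Parabolic Differential Equations*, World Scientific, 1996.
12. Mignot, F. — *Contrôle dans les inéquations variationnelles elliptiques*, J. Functional Analysis 22 (1976), 130–185.
13. Riahi, L. — *Dirichlet Green functions for parabolic operators with singular lower-order terms*, J. Inequal. Pure Appl. Math. 8 (2007), no. 2, Article 36.
14. Simon, J. — *Compact sets in the space $L^p(0,T;B)$*, Ann. Mat. Pura Appl. 146 (1987), 65–96.
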